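# Worst-case crosstalk in RC circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a voltage a unit step can produce in a resistor-capacitor (RC) circuit with coupling capacitors. We assume that every node has some capacitance to ground, and that the circuit is driven through resistors by grounded voltage sources. Let $\Lambda$ be the trace of the capacitance matrix divided by the smallest grounded capacitance. An energy argument bounds the peak voltage by $O(\Lambda^{1/2})$. We show that the true worst case, over all topologies and resistor values, is $\Lambda^{\gamma+o(1)}$ as $\Lambda\to\infty$, where

$$\gamma=(2-\sqrt2)/4\approx 0.146 .$$

We also find the exact exponent when coupling accounts for at most a fraction $\mu$ of the capacitance at each node. It is positive for every $\mu>0$, so weak coupling alone does not keep crosstalk bounded. Each exponent is approached by planar buses of tapered wires in which a single driver switches.

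Finally we consider arbitrary inputs with bounded amplitude and slew rate. The same exponents apply, and the dominant time constant enters the bound through a logarithmic factor.

## 1 Introduction

The designer of a set of closely spaced wires has to control both the time that the signals need to settle and the size of the excursions on the way. If all capacitors are grounded, the node voltages obey a maximum principle and never leave the range of the inputs. Coupling capacitors destroy this principle. Epstein [Eps51] described passive RC networks with voltage gain above one, Fialkow and Gerst [FG52] characterized the attainable transfer functions, and networks of low order were examined in [EL68]. In the VLSI literature, Devgan [Dev97] and Vittal and Marek-Sadowska [VM97] estimate the crosstalk of a given circuit from its resistances and capacitances.

Vandenberghe, Boyd and El Gamal [VBE96] showed that the *dominant time constant* of a circuit with coupling capacitors can be optimized by semidefinite programming. They observe in their §5.5 that the method gives no guarantee on the crosstalk peak, although faster designs tend to have smaller peaks. In their §6 they bound the node voltages by an energy argument, with a factor that grows like the square root of the spread of the capacitances. This bound has the attractive property that it holds for all topologies and resistor values. We know of no better bound with this property.

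In this paper we determine the best exponent in such a bound. We show that the maximum principle has a substitute: a capacitance-weighted average of the $p$th powers of the node voltages is bounded, uniformly over all circuits with grounded drivers, for every $p<4+2\sqrt2$. For larger $p$ it is not. The energy argument is the case $p=2$. If the coupling at each node is limited to a fraction $\mu$ of its capacitance, the critical value of $p$ increases, and we compute it for every $\mu$. It is finite for all $\mu>0$ and behaves like $4/\mu^2$ as $\mu\to0$. The upper bounds adapt a method from the $L^p$ theory of elliptic equations with complex coefficients, which we discuss in §4.5.

Two examples complement the bounds. The first (§5.1) is a planar bus with coupling between adjacent tracks only. It shows that none of the exponents can be lowered, even when just one driver switches. The second (§5.2) shows that, when the coupling is unrestricted, the sources must be grounded for the result to hold.

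We fix the circuit model in §2 and state the main result in §3. The upper bounds are derived in §4 and the examples in §5. Section 6 treats general input waveforms and the role of the dominant time constant. Section 7 lists some limitations and open questions.

## 2 Circuit model

### 2.1 RC circuit with grounded drivers

The circuit has $n$ nodes besides the ground. Nodes $j$ and $k$ are joined by a conductance $g_{jk}\ge0$ and a coupling capacitance $c_{jk}\ge0$. Node $k$ has a capacitance $c_k>0$ to ground. It is also joined by a conductance $g_k\ge0$ to a grounded voltage source $U_k$, which we call a *driver* if $g_k>0$. The node voltages satisfy

$$C\frac{dv}{dt}=-Gv+BU, \tag{1}$$

where $B=\mathbf{diag}(g_1,\dots,g_n)$ and

$$G_{kk}=g_k+\sum_{j\ne k}g_{jk},\qquad C_{kk}=c_k+\sum_{j\ne k}c_{jk},\qquad G_{jk}=-g_{jk},\quad C_{jk}=-c_{jk}\quad(j\ne k).$$

We assume that each node has a resistive path to a driver, so both $G$ and $C$ are positive definite.

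The steady state for a constant input $U$ is $u=G^{-1}BU$. The matrix $G^{-1}$ is elementwise nonnegative and $G\mathbf 1=B\mathbf 1$, where $\mathbf 1$ is the vector of ones. Therefore

$$\|u\|_\infty\le\|U\|_\infty . \tag{2}$$

### 2.2 Coupling fraction and spread

We describe the capacitors by two numbers. The *coupling fraction* is at most $\mu$, where $0<\mu\le1$, if

$$\sum_{j\ne k}c_{jk}\le\mu\,C_{kk},\qquad k=1,\dots,n. \tag{3}$$

The value $\mu=1$ imposes no restriction. The *spread* is

$$\Lambda=\frac{\mathbf{Tr}\,C}{\min_k c_k}.$$

For $2\le p<\infty$ we use the weighted norm

$$\|v\|_p=\Big(\frac1{\mathbf{Tr}\,C}\sum_k c_k|v_k|^p\Big)^{1/p}.$$

It is related to the ordinary maximum norm by

$$\|v\|_p\le\|v\|_\infty\le\Lambda^{1/p}\|v\|_p. \tag{4}$$

## 3 Peak voltage

### 3.1 The energy bound

Suppose the circuit is at rest for $t<0$, and the sources then step to constant values with $\|U\|_\infty\le1$. For $t\ge0$ we have

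$$u-v(t)=E(t)U,\qquad E(t)=e^{-C^{-1}Gt}G^{-1}B .$$

The *peak voltage* $V^{\rm peak}$ is the supremum of $\|v(t)\|_\infty$ over $t\ge0$ and all such steps.

The matrix $C^{-1}G$ is self-adjoint for the inner product defined by $C$. Its smallest eigenvalue is $1/T^{\rm dom}$, where $T^{\rm dom}$ is the dominant time constant. We also have $u^TCu\le2\,\mathbf{Tr}\,C$ by (2), and $w^TCw\ge\sum_kc_kw_k^2$ for all $w$. It follows that

$$\|E(t)U\|_2\le\sqrt2\,e^{-t/T^{\rm dom}},\qquad \|tE'(t)U\|_2\le\sqrt2\,e^{-t/(2T^{\rm dom})}. \tag{5}$$

(The second bound uses $xe^{-x}\le e^{-x/2}$.) Hence $V^{\rm peak}\le1+\sqrt{2\Lambda}$. The corresponding factor in [VBE96, (24)] is $\sqrt n\,\kappa_\infty(C^{1/2})$, which is at least $\sqrt{(1-\mu)\Lambda}$.

### 3.2 The critical exponent

For $0\le\sigma\le1$ define

$$S(\mu,\sigma)=\sup_{x>0}\frac{\mu\sinh\sigma x}{\sqrt{\cosh^2x-\mu^2}} .$$

From $\sinh\sigma x\le\sigma\sinh x$ we get $S(\mu,\sigma)\le\mu\sigma$. Letting $x\to0$ and $x\to\infty$ then shows that $S(1,\sigma)=\sigma$ and $S(\mu,1)=\mu$. As a function of $\sigma$, $S$ is nondecreasing, convex and lower semicontinuous, and therefore continuous. So the equation

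$$\sigma^2+S(\mu,\sigma)^2=1 \tag{6}$$

has exactly one root $\sigma_\mu$, and it lies in $(0,1)$. We define the *critical exponent* and its reciprocal by

$$\gamma(\mu)=\frac{1-\sigma_\mu}{2},\qquad p_\mu=\frac1{\gamma(\mu)} .$$

The inequality $S\le\mu\sigma$ gives

$$0<\gamma(\mu)\le\frac12\Big(1-\frac1{\sqrt{1+\mu^2}}\Big).$$

Equality holds at $\mu=1$, so $\gamma(1)=(2-\sqrt2)/4$ and $p_1=4+2\sqrt2$. As $\mu\to0$ we have $\sigma_\mu\to1$ and $S(\mu,\sigma_\mu)/\mu\to1$, so $\gamma(\mu)\sim\mu^2/4$. Numerically, $\gamma(1/2)\approx0.043$.

**Theorem.** *Let $0<\mu\le1$, and consider the circuits of §2.1 with coupling fraction at most $\mu$.*

*(a) If $2\le p<p_\mu$, there is a constant $K$, depending only on $p$ and $\mu$, such that the response to every step with $\|U\|_\infty\le1$ satisfies $\|v(t)-u\|_p\le K$ for all $t\ge0$. Consequently*

$$V^{\rm peak}\le1+K\Lambda^{1/p}. \tag{7}$$

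*(b) If $p>p_\mu$, then for every sufficiently large $\Lambda$ one of these circuits is a planar bus with spread at most $\Lambda$ and the following property. A unit step at one driver, with all other drivers held at zero, produces a voltage of magnitude at least $\Lambda^{1/p}$ on another wire.*

The supremum of $V^{\rm peak}$ over circuits with coupling fraction at most $\mu$ and spread at most $\Lambda$ is therefore $\Lambda^{\gamma(\mu)+o(1)}$, for fixed $\mu$ and $\Lambda\to\infty$. We prove (a) in §4 and (b) in §5.1.

## 4 Upper bounds on the peak voltage

The bounds are first derived at complex frequencies $s$. We multiply Kirchhoff's current law at each node by a power of the node voltage and sum over the nodes. The resistors and the capacitors each contribute a complex number in a known sector. When the two sectors are narrow enough, these contributions cannot cancel.

### 4.1 A single branch

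Fix $p\ge2$, and put $\sigma=1-2/p$ and $z^\sharp=|z|^{p-2}\bar z$. For complex $z,z'$ define

$$q_\mu(z,z')=|z|^p+|z'|^p-\mu\,(z\,z'^\sharp+z'z^\sharp).$$

In particular $q_1(z,z')=(z-z')(z^\sharp-z'^\sharp)$. We claim that

$$|\arg q_\mu(z,z')|\le\arcsin S(\mu,\sigma), \tag{8}$$

with the convention that zero belongs to every sector.

This is clear if $zz'=0$. Otherwise we may assume $|z|\ge|z'|$ and write $z=\lambda e^{x/p+iy/2}$, $z'=\lambda e^{-x/p-iy/2}$, with $x\ge0$ and $y$ real. Then $q_\mu=2|\lambda|^pQ_\mu(x,y)$, where

$$Q_\mu(x,y)=\cosh x-\mu\cosh(\sigma x-iy)=\cosh x-\mu\cosh\sigma x\cos y+i\mu\sinh\sigma x\sin y .$$

For $x=0$ this is real and nonnegative. For $x>0$ its real part is positive, and for $0\le\theta\le\pi/2$,

$$\min_y\big(\sin\theta\,\mathrm{Re}\,Q_\mu\pm\cos\theta\,\mathrm{Im}\,Q_\mu\big)=\sin\theta\cosh x-\mu\sqrt{\sin^2\theta+\sinh^2\sigma x}.$$

The right-hand side is nonnegative exactly when $\sin^2\theta\,(\cosh^2x-\mu^2)\ge\mu^2\sinh^2\sigma x$. Therefore

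$$\max_y\arg Q_\mu(x,y)=-\min_y\arg Q_\mu(x,y)=\arcsin\frac{\mu\sinh\sigma x}{\sqrt{\cosh^2x-\mu^2}}, \tag{9}$$

which proves (8).

We introduce the angles

$$\theta_G=\arcsin\sigma,\qquad\theta_C=\arcsin S(\mu,\sigma),\qquad\delta=\tfrac12\big(\tfrac\pi2-\theta_G-\theta_C\big).$$

By (6), $\delta>0$ if and only if $p<p_\mu$. Note also that $\delta\le\pi/4$.

### 4.2 Bounded coupling

Let $\mu<1$ and $2\le p<p_\mu$. Let $u$ be any vector with $\|u\|_\infty\le1$, and put

$$w(s)=s(G+sC)^{-1}Cu .$$

We show that

$$\|w(s)\|_p\le M\qquad\text{for } s\ne0,\ |\arg s|\le\pi/2+\delta, \tag{10}$$

with $M=2/((1-\mu)\sin\delta)$.

Write $[f,w]=\sum_kf_kw_k^\sharp$. Collecting terms branch by branch gives

$$[Gw,w]=\sum_kg_k|w_k|^p+\sum_{j<k}g_{jk}\,q_1(w_j,w_k),$$

$$[Cw,w]=\sum_k\Big(C_{kk}-\frac1\mu\sum_{j\ne k}c_{jk}\Big)|w_k|^p+\frac1\mu\sum_{j<k}c_{jk}\,q_\mu(w_j,w_k).$$

All coefficients are nonnegative by (3). Hence (8) implies $|\arg[Gw,w]|\le\theta_G$ and $|\arg[Cw,w]|\le\theta_C$. The second identity also holds with $\mu$ replaced by one, and this shows that

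$$\mathrm{Re}\,[Cw,w]\ge\sum_kc_k|w_k|^p\ge(1-\mu)\sum_kC_{kk}|w_k|^p .$$

For $w=w(s)$ we have

$$[Gw,w]+s[Cw,w]=s[Cu,w].$$

The angle between the two terms on the left is at most $\theta_G+\theta_C+\pi/2+\delta=\pi-\delta$. Their sum therefore has modulus at least $|s|\,|[Cw,w]|\sin\delta$. Since $|(Cu)_k|\le2C_{kk}$, we obtain

$$(1-\mu)\sin\delta\sum_kC_{kk}|w_k|^p\le2\sum_kC_{kk}|w_k|^{p-1}.$$

Hölder's inequality now gives $\sum_kC_{kk}|w_k|^p\le M^p\,\mathbf{Tr}\,C$. As $c_k\le C_{kk}$, this proves (10).

### 4.3 Arbitrary coupling

The constant in §4.2 becomes infinite as $\mu\to1$. For $\mu=1$ we need the fact that the sources are grounded.

Let $2\le p\le4+2\sqrt2$, so that $\delta=\pi/4-\theta_G\ge0$. We show that for every complex $U$ with $\|U\|_\infty\le1$,

$$\|(G+sC)^{-1}BU\|_p\le37\qquad\text{for } s\ne0,\ |\arg s|\le\pi/2+\delta . \tag{11}$$

By conjugation we may assume $\arg s=2\beta\ge0$. Then $\beta\le3\pi/8-\theta_G/2$, so

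$$0\le\beta\le3\pi/8,\qquad\beta+\theta_G\le\pi/2 . \tag{12}$$

We replace the power of the voltage by a test function that vanishes at all possible source voltages. Under condition (12), Appendix A constructs a function $\Psi:\mathbf C\to\mathbf C$ with the following properties, where $\Delta(z,z')=(z-z')\overline{(\Psi(z)-\Psi(z'))}$.

1. $\Psi(z)=0$ for $|z|\le1$, $\ |\Psi(z)|\le3^{p-1}$ for $|z|\le3$, and $\Psi(z)=e^{i\beta}|z|^{p-2}z$ for $|z|\ge3$.
2. $\mathrm{Re}\,\Delta(z,z')\ge0$ for all $z,z'$.
3. $\mathrm{Re}\big(e^{2i\beta}\Delta(z,z')\big)\ge-4\cdot16^p$ for all $z,z'$.

Let $v=(G+sC)^{-1}BU$. Multiply the $k$th component of $Gv-BU+sCv=0$ by $\overline{\Psi(v_k)}$ and sum over $k$. Since $\Psi(U_k)=\Psi(0)=0$, the result is

$$\sum_kg_k\Delta(v_k,U_k)+\sum_{j<k}g_{jk}\Delta(v_j,v_k)+s\Big(\sum_kc_k\Delta(v_k,0)+\sum_{j<k}c_{jk}\Delta(v_j,v_k)\Big)=0 .$$

We take real parts. The first two sums are nonnegative by property 2, and the last is bounded below by property 3. For the third, property 1 gives

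$$\mathrm{Re}\big(e^{2i\beta}\Delta(z,0)\big)\ge|z|^p\cos\beta-2\cdot3^p .$$

Hence

$$\cos\beta\sum_kc_k|v_k|^p\le2\cdot3^p\sum_kc_k+4\cdot16^p\sum_{j<k}c_{jk}\le2\cdot16^p\,\mathbf{Tr}\,C .$$

Thus $\|v\|_p\le16\,(2/\cos(3\pi/8))^{1/2}<37$, which is (11).

If $u=G^{-1}BU$, then $w(s)=u-v$. So for such $u$, inequality (10) holds for $\mu=1$ with $M=38$.

The endpoint $p=4+2\sqrt2$ is allowed in (11), and there it covers the imaginary axis. By (4), *the sinusoidal voltage gain of every circuit of §2.1 is at most* $37\,\Lambda^{(2-\sqrt2)/4}$.

### 4.4 Step response

Let $0<\mu\le1$, $2\le p<p_\mu$ and $t>0$. Let $\Gamma$ consist of the two rays $|\arg s|=\pi/2+\delta$, $|s|\ge1/t$, joined by the arc $|s|=1/t$ that crosses the positive real axis. All poles of the circuit lie to the left of $\Gamma$. With $u=G^{-1}BU$ we therefore have

$$E(t)U=\frac1{2\pi i}\int_\Gamma e^{st}w(s)\,\frac{ds}s .$$

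We apply (10), together with

$$\int_1^\infty e^{-ar}\,\frac{dr}r\le1+\log(1/a),\qquad0<a\le1. \tag{13}$$

This gives

$$\|E(t)U\|_p\le M\Big(e+\frac1\pi\int_1^\infty e^{-r\sin\delta}\frac{dr}r\Big)\le M\Big(4+\log\frac1{\sin\delta}\Big). \tag{14}$$

With (2) and (4), this proves part (a) of the theorem. Differentiating under the integral sign gives in the same way

$$\|tE'(t)U\|_p\le M\Big(e+\frac1{\pi\sin\delta}\Big). \tag{15}$$

The proof yields slightly more in each of the two cases.

For $\mu<1$, the vector $u$ in §4.2 was arbitrary. Hence $\|e^{-C^{-1}Gt}\|_\infty\le K\Lambda^{1/p}$, a bound that applies to every initial state.

For $\mu=1$, the constant $M$ does not depend on $p$. Choose $p$ so that $\delta=1/(2+\log\Lambda)$. Then $1/p=(1-\sin(\pi/4-\delta))/2\le\gamma(1)+\delta/2$, and (14) gives

$$V^{\rm peak}=O\big(\Lambda^{(2-\sqrt2)/4}\log\log\Lambda\big)\qquad(\Lambda\to\infty),$$

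with an absolute constant.

### 4.5 Comparison with elliptic equations

The case $\mu=1$ of (8) is known. It gives the sector of analyticity of symmetric Markov semigroups on $L^p$; see Liskevich and Perelmuter [LP95] and Haase, Kunstmann and Vogt [HKV16].

Testing an equation against $|v|^{p-2}\bar v$ is the basis of the $L^p$-dissipativity criterion of Cialdea and Maz'ya [CM05], and of the related $p$-ellipticity condition of Carbonaro and Dragičević [CD20]. Dindoš and Pipher [DP19] use this condition in place of the De Giorgi–Nash–Moser theory. The number $4+2\sqrt2$ is the threshold these criteria give for symmetric coefficients in a sector of half-angle $\pi/4$. Unbounded solutions of elliptic equations with complex coefficients go back to Maz'ya, Nazarov and Plamenevskii [MNP82].

Three further ingredients are needed for circuits.

- The sharp sector (8) for $\mu<1$ accounts for the grounded capacitance that accompanies each coupling capacitor.
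- The function $\Psi$ makes the bound independent of all conductances, including those of the drivers.
- Failure of the sector condition does not by itself produce a large voltage. This requires a construction, which we give next.

## 5 Examples

### 5.1 A tapered bus

This example proves part (b) of the theorem. It can be viewed as a distributed, tapered relative of Gingell's polyphase network [Gin73]. Each wire carries a phase-shifted copy of the signal on its neighbor, and the amplitude grows along the bus.

Fix $p>p_\mu$ and let $\sigma=1-2/p$. By (6) there is an $x>0$ such that

$$\arcsin\sigma+\arcsin\frac{\mu\sinh\sigma x}{\sqrt{\cosh^2x-\mu^2}}>\frac\pi2 .$$

The inequality is strict, so if $\mu=1$ we can decrease $\mu$ slightly. We therefore assume $\mu<1$.

Choose a positive integer $J$ and put $h=x/J$. For large $J$ the inequality remains true when its first term is replaced by $\arcsin(\sinh\sigma h/\sinh h)$. By (9) we can then choose real numbers $\alpha$ and $y$ with

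$$\pi/2<\arg Q_1(h,\alpha)-\arg Q_\mu(x,y)<\pi .$$

It follows that the frequency

$$s=-\,Q_1(h,\alpha)/Q_\mu(x,y) \tag{16}$$

has *positive real part*. Finally choose $\kappa>0$ so that

$$|s|(e^\kappa-1)\le\tfrac12(1-\mu)\,\mathrm{Re}\,s. \tag{17}$$

All these parameters are now fixed. The letter $A$ will denote positive constants that depend only on them, and may change from line to line.

**The circuit.** Let $L$ be a large integer and $N=\lceil\sigma hL/\kappa\rceil$. The nodes are the pairs $(j,k)$ with $1-J\le j\le L$ and $|k|\le N$. We call $k$ the track. The elements are as follows.

- For $0\le j<L$, a conductance $e^{-h(2j+1)}$ joins $(j,k)$ and $(j+1,k)$.
- Each node with $j\le0$ has its own driver, with unit conductance.
- A capacitance $\mu e^{-h(2j+J)}$ joins $(j,k)$ and $(j+J,k+1)$ whenever both nodes exist.
- The grounded capacitance at $a=(j,k)$ is chosen so that $C_{aa}=2e^{-2hj}\cosh x$.

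Each track consists of $J-1$ single-node wires followed by one long tapered wire. Every wire has exactly one driver, at its end. If we draw node $(j,k)$ at the point $(j-Jk,\,k)$, the wire resistors become horizontal unit segments and the coupling capacitors become vertical unit segments. The circuit is thus a planar bus with staggered wires.

The coupling capacitances at $a=(j,k)$ add up to at most $\mu e^{-2hj}(e^{-x}+e^x)=\mu C_{aa}$. Hence (3) holds and $c_a\ge(1-\mu)C_{aa}>0$. Since $\mathbf{Tr}\,C\le AL$, the spread is at most

$$AL\,e^{2hL}. \tag{18}$$

**A growing wave.** Define

$$W_{jk}=\exp\big(2hj/p+i\alpha j+i(y-J\alpha)k\big).$$

In the direction of increasing $j$, $W$ is multiplied by $e^{2h/p+i\alpha}$ across a resistor and by $e^{2x/p+iy}$ across a coupling capacitor. At the interior nodes, those with $1\le j\le L-J$ and $|k|<N$, substitution gives

$$(GW)_{jk}=2e^{-2hj}Q_1(h,\alpha)W_{jk},\qquad(CW)_{jk}=2e^{-2hj}Q_\mu(x,y)W_{jk}.$$

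By (16), $(G+sC)W$ vanishes at these nodes. At every node its modulus is at most $Ae^{-2hj}|W_{jk}|$.

Set $U_{jk}=((G+sC)W)_{jk}$ for $j\le0$, and $U_{jk}=0$ otherwise. Then $\|U\|_\infty\le A$. Let $v=(G+sC)^{-1}BU$. We have

$$(G+sC)(W-v)=f,$$

where $|f_{jk}|\le Ae^{-2hj}|W_{jk}|$. The vector $f$ is supported on nodes with $j\ge1$ that lie at the far end ($j>L-J$) or on the outer tracks ($|k|=N$).

**The boundary error.** We show that $v$ is close to $W$ on the middle track, by an exponential weight argument of Combes–Thomas type [CT73]. Let $\Omega=\mathbf{diag}(e^{-\kappa|k|})$ and $\xi=\Omega(W-v)$. No resistor joins different tracks, so $\Omega$ commutes with $G$. Therefore

$$(G+sC+sF)\xi=\Omega f,\qquad F=\Omega C\Omega^{-1}-C .$$

The matrix $F$ has zero diagonal and $|F_{ab}|\le(e^\kappa-1)c_{ab}$. Hence

$$|\xi^*F\xi|\le(e^\kappa-1)\sum_aC_{aa}|\xi_a|^2,\qquad\mathrm{Re}\,\xi^*(G+sC)\xi\ge(1-\mu)(\mathrm{Re}\,s)\sum_aC_{aa}|\xi_a|^2 .$$

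We combine these with (17) and the Cauchy–Schwarz inequality. Using $e^{-2hj}|W_{jk}|^2=e^{-2\sigma hj}$, we find

$$\sum_aC_{aa}|\xi_a|^2\le A\sum_a\frac{|(\Omega f)_a|^2}{C_{aa}}\le A\sum_{f_{jk}\ne0}e^{-2\kappa|k|-2\sigma hj}\le A\big(e^{-2\sigma hL}+e^{-2\kappa N}\big)\le Ae^{-2\sigma hL}.$$

On the track $k=0$ this implies

$$|W_{j0}-v_{j0}|\le Ae^{hj-\sigma hL}=Ae^{-\sigma h(L-j)}|W_{j0}| .$$

So there is an integer $m$, independent of $L$, such that at $j=L-m$,

$$|v_{j0}|\ge\tfrac12|W_{j0}|\ge e^{2hL/p}/A .$$

**One aggressor.** There are $J(2N+1)\le AL$ drivers, and $\|U\|_\infty\le A$. By superposition there is a single driver $d$ whose vector of transfer functions $H=(G+sC)^{-1}Be_d$ has an entry with

$$|H_b|\ge e^{2hL/p}/(AL). \tag{19}$$

We may assume that $b$ is not on the wire driven by $d$. To see this, suppose that it is, and let $a$ maximize $|H_a|$ on that wire. For large $L$ we have $|H_a|\ge1$, so $\mathrm{Re}\big(\bar H_a(GH-Be_d)_a\big)\ge0$. The current law at $a$ then gives

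$$(\mathrm{Re}\,s)\,C_{aa}|H_a|\le|s|\sum_{b'}c_{ab'}|H_{b'}| .$$

Hence (19) holds, with a larger constant, at a node on an adjacent track.

Now apply a unit step at $d$ and hold all other drivers at zero. Let $v_b(t)$ be the response at $b$. Since $\mathrm{Re}\,s>0$, we have $H_b=s\int_0^\infty e^{-st}v_b(t)\,dt$, and therefore

$$\sup_t|v_b(t)|\ge\frac{\mathrm{Re}\,s}{|s|}\,|H_b|\ge\frac{e^{2hL/p}}{AL}. \tag{20}$$

Given a large $\Lambda$, take the largest $L$ for which (18) is at most $\Lambda$. The right-hand side of (20) is then at least $\Lambda^{1/p}/(A\log^2\Lambda)$. The construction works for every $p>p_\mu$, so the logarithmic factor can be absorbed by running it with a slightly smaller $p$. This proves part (b).

### 5.2 Stacked capacitors

The model of [VBE96, §2] also permits sources in series with non-grounded resistors, and with these any vector can occur as an initial state. We noted in §4.4 that our bound covers all initial states when $\mu<1$. For $\mu=1$ it does not, as the following version of the Marx generator shows.

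Take nodes $1,\dots,2m$ with unit grounded capacitors. For $k=1,\dots,m$, put a capacitance $8m^2$ between nodes $2k-1$ and $2k$, and a unit resistor between nodes $2k-2$ and $2k-1$, where node $0$ is the ground. The spread is at most $18m^3$. Let the initial state $v^0$ equal one at the even nodes and zero at the odd nodes.

The free response converges to $\bar v$, the $C$-orthogonal projection of $v^0$ on the nullspace of $G$. The vector $z_j=\lfloor j/2\rfloor$ lies in this nullspace, and $(z-v^0)^TC(z-v^0)\le2m^3$. Hence the capacitor voltages $d_k=\bar v_{2k}-\bar v_{2k-1}$ satisfy

$$8m^2\sum_k(d_k-1)^2\le2m^3 .$$

By the Cauchy–Schwarz inequality, $\bar v_{2m}=\sum_kd_k\ge m/2$.

A small conductance from every node to ground makes $G$ positive definite. By continuity, if it is small enough, the last node still reaches $m/3$ at some time. Arbitrary initial states can therefore produce peaks of order $\Lambda^{1/3}$, and $1/3>\gamma(1)$.

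## 6 Relation with the dominant time constant

In practice the drivers have finite rise times and switch at unrelated instants. We now allow any Lipschitz input with

$$\|U(t)\|_\infty\le1,\qquad\|dU/dt\|_\infty\le1/t_r .$$

We assume that for $t\le0$ the input is constant and the circuit is in steady state. Put $u(t)=G^{-1}BU(t)$. On a wire whose driver does not switch, $v-u$ is the crosstalk noise.

### Upper bound

If the coupling fraction is at most $\mu$ and $2\le p<p_\mu$, then for all $t$,

$$\|v(t)-u(t)\|_\infty\le K\,\Lambda^{1/p}\log\big(1+T^{\rm dom}/t_r\big), \tag{21}$$

where $K$ depends only on $p$ and $\mu$.

To see this, choose $r$ with $p<r<p_\mu$. We use Hölder's inequality to interpolate between (5) and the bounds (14) and (15) for the exponent $r$. This gives constants $K_1$ and $b\in(0,1/2]$, depending only on $p$ and $\mu$, such that

$$\|E(\tau)U\|_p\le K_1e^{-b\tau/T^{\rm dom}},\qquad\|\tau E'(\tau)U\|_p\le K_1e^{-b\tau/T^{\rm dom}}$$

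for every vector with $\|U\|_\infty\le1$. From (1),

$$u(t)-v(t)=\int_0^\infty E(\tau)\,U'(t-\tau)\,d\tau .$$

If $T^{\rm dom}\le t_r$, the $p$-norm of this integral is at most $K_1T^{\rm dom}/(bt_r)$.

If $T^{\rm dom}>t_r$, the part over $[0,t_r]$ has norm at most $K_1$. Integration by parts turns the rest into

$$E(t_r)U(t-t_r)+\int_{t_r}^\infty E'(\tau)U(t-\tau)\,d\tau .$$

By (13) this has norm at most $K_1\big(2+\log(T^{\rm dom}/(bt_r))\big)$. In both cases (21) follows from (4).

### Lower bound

No fixed limit on the ratio $T^{\rm dom}/t_r$, however small, lowers the critical exponent in (21).

We first check that the buses of §5.1 satisfy $T^{\rm dom}\le A$, uniformly in $L$. For real voltages $v_j$ on a long wire, put

$$z_j=e^{-hj}v_j,\qquad d_j=e^{-h(j+1/2)}(v_{j+1}-v_j).$$

Then $z_{j+1}=e^{-h}z_j+e^{-h/2}d_j$, so in the Euclidean norm $(1-e^{-h})\|z\|\le|z_0|+\|d\|$. The wire contributes $z_0^2+\|d\|^2$ to $v^TGv$, and $2\|z\|^2\cosh x$ to $\sum_aC_{aa}v_a^2$. The single-node wires have unit conductance and bounded capacitance. Hence

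$$v^TCv\le2\sum_aC_{aa}v_a^2\le A\,v^TGv,$$

which means $T^{\rm dom}\le A$.

Now replace the step at driver $d$ by a ramp from zero to one with a fixed rise time $t_r$, as large as we wish. The Laplace transform of the response at the frequency (16) is multiplied by $(1-e^{-st_r})/(st_r)$. This factor is nonzero and independent of $L$. So (20) still holds, with a constant that depends on $t_r$.

### Design constraints

Suppose the conductances and capacitances are affine in the design parameters, as in [VBE96]. The constraint $T^{\rm dom}\le T_{\max}$ is the linear matrix inequality $T_{\max}G-C\ge0$. The other two quantities in (21) are controlled by the linear inequalities

$$c_k\ge(1-\mu)C_{kk},\qquad\mathbf{Tr}\,C\le\Lambda_{\max}\,c_k,\qquad k=1,\dots,n .$$

Minimizing area or power subject to these constraints is still a semidefinite program. Every feasible design satisfies (21), with $\Lambda_{\max}$ and $T_{\max}$ in place of $\Lambda$ and $T^{\rm dom}$, for all admissible switching patterns.

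## 7 Conclusions

Grounded capacitor circuits satisfy a maximum principle ($p=\infty$), and all RC circuits satisfy an energy bound ($p=2$). For circuits with grounded drivers we have located the exponent $p_\mu$ that separates uniformly bounded moments of the voltage from unbounded ones. It equals $4+2\sqrt2$ for unrestricted coupling and is finite for every $\mu>0$. In particular, weak coupling, a planar layout and a small dominant time constant do not bound the crosstalk, even when they are imposed together. Large peaks are expensive, however: a peak of $V$ times the input requires a spread of at least $V^{4+2\sqrt2-o(1)}$.

These results determine growth rates. We have not optimized the constants. For a given circuit of moderate spread, the guarantee (21) will be conservative compared with simulation, and the buses of §5.1 have spreads far beyond those of ordinary interconnect.

Three questions remain open. The first is whether part (a) of the theorem holds at $p=p_\mu$. The second is the exponent for a bus with a fixed number of wires, since our examples use a number that grows like $\log\Lambda$. The third is the exponent for arbitrary initial states with unrestricted coupling, which by §5.2 and the energy bound lies between $1/3$ and $1/2$.

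## A The test function

We construct the function used in §4.3, assuming $p\ge2$ and (12). Write $r=|z|$ and

$$\Psi(z)=\big(a(r)+ib(r)\big)\,z/r,\qquad\Psi(0)=0 .$$

For $r\le1$ take $a=b=0$. For $r\ge3$ take $a=r^{p-1}\cos\beta$ and $b=r^{p-1}\sin\beta$. For $1\le r\le3$ take

$$a=3^{p-1}\sqrt{\chi(r)}\,\cos\beta,\qquad b=3^{p-2}\,r\chi(r)\sin\beta,\qquad\chi(r)=\tfrac98(1-r^{-2}).$$

The function $\chi$ increases from $0$ to $1$ on $[1,3]$. Hence $\Psi$ is continuous and has property 1.

**Property 2.** Regard $\Psi$ as a map of the plane. For $r>1$, $r\ne3$, its Jacobian in the radial and tangential directions is

$$\begin{bmatrix}a'&-b/r\\ b'&a/r\end{bmatrix}.$$

Since $a\ge0$ and $a'\ge0$, the symmetric part is positive semidefinite provided that

$$(b'-b/r)^2\le4aa'/r .$$

For $1<r<3$ we have $r^3\chi'=9/4$, and the condition reduces to $\tan^2\beta\le8$. This holds because $\tan^2(3\pi/8)<6$. For $r>3$ the condition reads

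$$(p-2)^2\sin^2\beta\le4(p-1)\cos^2\beta .$$

This holds because $\tan\theta_G=(p-2)/(2\sqrt{p-1})$ and $\beta+\theta_G\le\pi/2$. For $r<1$ the Jacobian is zero.

For $z\ne z'$, consider the function

$$\tau\mapsto\mathrm{Re}\Big((z-z')\,\overline{\Psi\big(z'+\tau(z-z')\big)}\Big),\qquad0\le\tau\le1 .$$

It is continuous. Its derivative is nonnegative except possibly at the finitely many points where the segment meets the circles $r=1$ and $r=3$. It is therefore nondecreasing, which gives $\mathrm{Re}\,\Delta(z,z')\ge0$.

**Property 3.** By symmetry we may assume $|z|\ge|z'|$. There are three cases.

If $|z'|\ge3$, then $e^{2i\beta}\Delta=e^{i\beta}q_1(z,z')$. This has nonnegative real part by (8) and (12).

If $|z|\le16$, then $|\Delta|\le32\cdot2\cdot16^{p-1}=4\cdot16^p$.

If $|z'|<3$ and $|z|>16$, then

$$e^{2i\beta}\Delta=e^{i\beta}|z|^p\Big(1-\frac{z'}z\Big)\Big(1-\overline{\Psi(z')/\Psi(z)}\Big).$$

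Both quotients have modulus at most $3/16<\sin(\pi/16)$. The argument of the product is therefore at most $3\pi/8+2\pi/16=\pi/2$ in absolute value, so its real part is nonnegative.
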